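# Stability radius and size of disjunctive formulations in 0-1 programming

Claude

*Autonomous unpublished manuscript*

## Abstract

When the constraints of a 0-1 problem are perturbed, its stability radius depends on how the feasible set is written. We ask whether the radius can always be made large by rewriting this set, in the same variables, as a short disjunction of linear systems. It cannot. For infinitely many $n$ we give a bi-objective knapsack problem in $n$ variables for which every such formulation with at most $2^{n^{1/150}}$ inequalities and coefficients in $[-1,1]$ has stability radius at most $2^{-n^{1/150}}$. The method also applies to unrestricted real coefficients. It shows that describing the inner product modulo 2 of two $N$-bit vectors by a disjunction of linear systems, without additional variables, takes $2^{\Omega(N^{1/300})}$ inequalities. This gives a lower bound of the same form for depth-three OR–AND–threshold circuits.

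*Keywords:* 0-1 programming, vector optimization, stability radius, disjunctive formulation, threshold circuits.

## 0 Introduction

The stability radius measures how much error in the data a discrete optimization problem can absorb. Most work on it concerns errors in the objective functions. Errors in the constraints were studied by Leontiev and Mamutov [14] for one objective, and by Emelichev, Krichko and Podkopaev [6] for several. Emelichev and Podkopaev [7] placed these results in a common framework and extended them to nonlinear objectives.

The formulae of [7] involve the slacks of the constraints. Hence the radius is a property of a formulation, and two formulations of one feasible set may have very different radii. Replacing an unstable problem by an equivalent stable one is the aim of regularization (see [5]). This raises a quantitative question: *does every linear 0-1 problem have a formulation in the same variables that is both short and stable?*

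For a single system of inequalities, the closest result is due to Hojny [9]: some knapsack sets need exponentially many inequalities or exponentially large coefficients. A single system is, however, a weak means of description. Jeroslow [11] showed that the vectors of even weight need $2^{n-1}$ inequalities, although they form a union of about $n/2$ sets given by two inequalities each. We therefore allow arbitrary disjunctions of systems, in the sense of Balas [2]. These include all branching schemes with linear tests and all formulations with few auxiliary binary variables.

In circuit terms, a disjunction of systems is an OR of ANDs of threshold gates. Hansen and Podolskii [8] identified the dual class with systems of max-plus inequalities. Exponential lower bounds are known for special cases such as linear decision lists [3, 18]. Kane's estimate of the sensitivity of an intersection of halfspaces [13] gives a polynomial bound in the general case. We know of no published superpolynomial bound for an explicit set in the general case, even for small coefficients.

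We prove two such bounds. Let $\ell$ be a sufficiently large even integer.

1. For an explicit knapsack set in $\ell^{150}$ variables, every disjunctive formulation with at most $2^\ell$ inequalities and coefficients in $[-1,1]$ admits a new feasible point after a perturbation smaller than $2^{-\ell}$. For suitable objectives, the stability radii of the problem and of an optimal solution are then at most $2^{-\ell}$ (Theorem 2).
2. In at least $\ell^{150}$ variables, any system of at most $2^\ell$ real inequalities that is satisfied by at least a $2^{-\ell}$ fraction of the 0-1 vectors has a large combinatorial cube of solutions (Theorem 3). This yields the bound for the inner product (Theorem 4).

Both proofs use a density increment argument with several known tools. Dissociated sets and lattices generated by short relations are familiar from additive combinatorics [17]. The entropy estimate for sums goes back to Kaimanovich and Vershik [12]. Spread distributions are combined with Janson's inequality [10], as in [1]. Deriving depth-three lower bounds from cubes inside dense sets is the strategy of Paturi, Saks and Zane [16], who applied it to clauses of width two.

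Sub-sections 0.1 and 0.2 fix the problem and the radii. Section 1 develops the supplementary statements. Section 2 applies them to stability radii, and Section 3 to systems with arbitrary coefficients. Section 4 discusses the limits of the results. Three proofs are deferred to the Appendix.

### 0.1 Vector problem with disjunctive constraints

Put $\mathbf E=\{0,1\}$ and $N_n=\{1,\dots,n\}$. We write $\|\cdot\|$ for the largest absolute value of an entry and $\|\cdot\|_*$ for the sum of the absolute values. Consider the problem

$$Cx\to\max,\qquad x\in X=\bigcup_{i=1}^{M}\{x\in\mathbf E^n: A^ix\le b^i\}. \tag{1}$$

The systems $A^ix\le b^i$, each with at least one row, form a *disjunctive formulation* of $X$. Its *size* is the total number of rows. It is *normalized* if $\|A^i\|\le1$ for all $i$. Some normalization is necessary, because scaling the rows rescales their tolerance to errors.

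The Pareto set $P$ consists of those $x\in X$ for which no $x'\in X$ has $Cx'\ge Cx$ and $Cx'\ne Cx$. For $M=1$, problem (1) is the linear problem of [7].

### 0.2 Definition of stability radii

A *perturbation* adds arbitrary real numbers to the entries of $C$, $A^i$ and $b^i$. Its *level* is the largest absolute value of these numbers. The following definitions are those of [7], applied to (1).

**Definition 1.** The *stability radius of $x\in P$* is the infimum of the levels of perturbations after which $x$ is not Pareto optimal.

**Definition 2.** The *stability radius of problem (1)* is the infimum of the levels of perturbations after which the Pareto set is empty or is not contained in $P$.

## 1 Supplementary statements

Throughout, $\ell$ is an even integer exceeding a sufficiently large absolute constant. Put

$$n=\ell^{150},\quad d=\ell^4,\quad \kappa=\ell^{-5},\quad q_0=\ell^{9}/n,\quad q=\ell^{28}/n,\quad p_0=\ell^{63}/n .$$

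Note that $np_0^2=\ell^{-24}$. In this section we fix a set

$$Q=\{x\in\mathbf E^n: vx\le b_v\ \text{ for all } v\in V\},$$

where $V$ is a nonempty set of at most $2^\ell$ real row vectors. We also fix an integer row vector $w$ with $0\le w_j<2^d$ and an integer $t$. Put $L=\{x\in\mathbf Z^n:wx=t\}$.

The plan is to find a lattice coset in which $Q$ has maximal density, as seen by a short random move from a 0-1 point. The move is nearly symmetric. Hence an inequality violated at a point of the coset would exclude almost half of the moves from that point, and would lead to a denser coset.

### 1.1 Lattices attached to a system of inequalities

For $Y\subseteq N_n$, let $\mathbf Z^Y$ and $\mathbf R^Y$ denote the vectors supported on $Y$. Subsets of $N_n$ are identified with their indicator vectors, and $e_j$ is the $j$-th unit vector.

A *sample of rate $q'$ on $Y$* is a random vector $\xi\in\mathbf Z^Y$ with independent coordinates. Each coordinate in $Y$ equals $1$ or $-1$ with probability $q'/2$ each, and equals $0$ otherwise. Samples of rate $q_0$ are *small*, and samples of rate $q$ are *large*. We say that $\xi$ *contains* $y$ if $y$ is obtained from $\xi$ by replacing some coordinates by zeros.

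For a real matrix $U$ with $n$ columns, let $\Gamma(U,Y)$ be the group generated by

$$\{y\in\mathbf Z^Y: Uy=0,\ \|y\|_*\le3\ell^9\}. \tag{2}$$

Given $U$, $Y$ and $v\in V$, let $D$ be the maximum of $|vy|$ over the vectors $y\in\Gamma(U,Y)$ contained in a small sample on $Y$. Let $\Delta_v\ge0$ be the largest number such that $\Pr(D\ge\Delta_v)\ge\ell^{-9}$.

Let $\tilde v$ be obtained from $v$ by rounding each coordinate to a nearest multiple of $\Delta_v/n$. If $\Delta_v=0$, put $\tilde v=v$. Then

$$|\tilde vy-vy|\le\Delta_v/2\qquad\text{for } y\in\{0,\pm1\}^n. \tag{3}$$

**Lemma 1.** *To each sequence $\sigma$ of at most $8\ell$ elements of $V$ one can assign a matrix $U_\sigma$ and a set $Y_\sigma\subseteq N_n$ so that the following holds for $\Gamma_\sigma=\Gamma(U_\sigma,Y_\sigma)$.*

*(a) $U_\emptyset=w$, and $U_{\sigma v}$ is $U_\sigma$ with the row $\tilde v$ appended, where $\tilde v$ is computed for $(U_\sigma,Y_\sigma)$. Moreover $Y_{\sigma v}\subseteq Y_\sigma$ and $|N_n\setminus Y_\sigma|\le16n\ell^{-5}$.*

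*(b) For each $j\in Y_\sigma$, a small sample on $Y_\sigma$ contains a vector of $e_j+\Gamma_\sigma$ with probability at least $1/2$. With probability at least $1/2$ it contains a nonzero $y\in\Gamma_\sigma$ with $\|y\|_*\le3\ell^9$.*

*(c) There are a set $B\subseteq Y_\sigma$ with $|B|\le3\ell^4$ and a linear map $\pi:\mathbf R^{Y_\sigma}\to\mathbf R^B$ such that, for all $j\in Y_\sigma$, the vector $\pi e_j$ has entries $0,\pm1$ and $e_j-\pi e_j\in\Gamma_\sigma$.*

The proof is in the Appendix. By (a), $\Gamma_{\sigma v}\subseteq\Gamma_\sigma$, the row $w$ vanishes on every $\Gamma_\sigma$, and $\tilde v$ vanishes on $\Gamma_{\sigma v}$.

When $\sigma$ is fixed we write $Y$ and $\Gamma$ without the index. Then $\Delta_v$, $\tilde v$ and $\pi$ refer to this $\sigma$, and $\mathbf R\Gamma$ is the real span of $\Gamma$.

**Lemma 2.** *(a) For $z\in\mathbf E^n$, at most $K=(2n+1)^{3\ell^4}$ cosets of $\Gamma$ meet $\mathbf E^n\cap(z+\mathbf Z^Y)$.*

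*(b) If $\tau\in\mathbf Z^Y$ and $y\in\tau+\mathbf R\Gamma$, then $\tau+\Gamma$ contains a vector $g$ with $\|g\|_*\le\|\pi y\|_*+27\ell^{17}$.*

**Proof.** Every $y'\in\mathbf Z^Y$ is congruent to $\pi y'$ modulo $\Gamma$. If $\|y'\|\le1$, then $\|\pi y'\|\le n$. This gives (a).

The images under $\pi$ of the generators (2) belong to $\Gamma$ and have $\|\cdot\|_*$-norm at most $9\ell^{13}$. Choose among them a basis $\gamma_1,\dots,\gamma_r$ of $\pi(\mathbf R\Gamma)$, so that $r\le3\ell^4$. Write $\pi y=\pi\tau+\sum c_i\gamma_i$ and take $g=\pi\tau+\sum\lfloor c_i\rfloor\gamma_i$. $\square$

A vector $g\in\mathbf Z^Y$ is called *short* if $\|g\|_*\le30\ell^{17}$.

**Lemma 3.** *For each $\sigma$ and $v\in V$ there is a row vector $\hat v$ with the following properties. Each coordinate of $\hat v$ is a value of $v$ on $\{0,\pm1\}^n$. For each short $g$, with probability at least $0.9$ a large sample on $Y$ contains vectors $y^0,y^1,\dots,y^{\ell^{10}}$ with disjoint supports such that*

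$$y^0\in g+\Gamma,\quad vy^0\ge\hat vg+\Delta_v,\qquad y^i\in\Gamma,\quad 0<\|y^i\|_*\le3\ell^9\quad(i\ge1). \tag{4}$$

**Proof.** Let $j\in Y$. Whenever a small sample contains a vector $y\in e_j+\Gamma$, select one by a fixed rule. Let $\hat v_j$ be an attained median of $vy$ conditioned on this event. Put $\hat v_j=0$ for $j\notin Y$.

By Lemma 1(b) and the symmetry $\xi\mapsto-\xi$, for each sign $\epsilon$ a small sample contains a vector $y\in\epsilon e_j+\Gamma$ with $vy\ge\epsilon\hat v_j$ with probability at least $1/4$. By the same symmetry, it contains $y\in\Gamma$ with $vy\ge\Delta_v$ with probability at least $\ell^{-9}/2$.

Write $g$ as a sum of $\|g\|_*$ signed unit vectors. Draw $\ell$ independent small samples for each summand and for each of $y^1,\dots,y^{\ell^{10}}$. Draw $\ell^{10}$ further samples to find a vector $y\in\Gamma$ with $vy\ge\Delta_v$. All searches succeed with probability $1-o(1)$. Let $y^0$ be the sum of the last vector and the vectors found for the summands.

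At most $\ell^{19}$ samples were drawn, so their supports are disjoint with probability at least $1-nq^2$. Merge them by keeping the first nonzero entry in each coordinate. The result is a sample of rate at most $q$, which can be coupled so that a large sample contains it. $\square$

### 1.2 Random moves

A *move of rate $p$ on $Y$* is a random vector $u\in\mathbf Z^Y$ whose coordinates in $Y$ are independent Poisson variables with mean $p$. We always assume $p_0/2\le p\le p_0$. For bounded $F$ and $j\in Y$,

$$\mathbb E[u_jF(u)]=p\,\mathbb EF(u+e_j),\qquad p\frac{d}{dp}\mathbb EF(u)=\sum_{j\in Y}\mathbb E[(u_j-p)F(u)]. \tag{5}$$

For $s\in\{\pm1\}^n$, let $su$ denote the coordinatewise product. We shall use the following evident property of nonnegative integer vectors $u,u'$:

$$z\in\mathbf E^n,\quad z+s(u+u')\in\mathbf E^n\quad\Longrightarrow\quad z+su\in\mathbf E^n. \tag{6}$$

A *$q$-random subset* of $Y$ includes each element independently with probability $q$.

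**Lemma 4.** *All but an $\exp(-\ell^{20})$ fraction of the vectors $s\in\{\pm1\}^n$ have the following properties for all $\sigma$, $v$, $p$ and all short $g$.*

*(T1) For a move $u$ of rate $p$ on $Y$, $\ \Pr(su\in\Gamma,\ \tilde v(su)<0)\le0.6\Pr(su\in\Gamma)$.*

*(T2) $\|\pi(sY)\|\le1/p_0$.*

*(T3) For a $q$-random subset $R$ of $Y$, with probability at least $0.8$ the vector $sR$ contains vectors with disjoint supports satisfying (4).*

The proof is in the Appendix. Such vectors $s$ are called *typical*. The bound on the number of inequalities is used only in this lemma.

A family $\mathcal J$ of subsets of $Y$ is *abundant* if a $q$-random subset of $Y$ includes a member of $\mathcal J$ with probability at least $1/2$.

**Lemma 5.** *Let $\mathcal J$ be abundant and let $u$ be a move on $Y$. If $0\le F\le1$ and $\mathbb EF(u)\ge2^{-3\ell^6}$, then $\mathbb EF(u+J)\ge0.99\,\mathbb EF(u)$ for some $J\in\mathcal J$.*

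The proof is in the Appendix.

### 1.3 A coset of maximal density

Put $\delta=2^{-n}|Q\cap L|$. Let $\eta$ be an upper bound for $\Pr(w(su)=\tau)$ over all $s$ and all integers $\tau$, where $u$ is a move of rate $p_0$ on $Y_\emptyset$. In this sub-section we assume that

$$\delta\ge2^{-2d},\qquad \delta\ge2^{-3\ell/2}\eta. \tag{7}$$

Fix $s$. Consider a tuple $(\sigma,p,z,\Lambda)$, where $z\in\mathbf E^n$ and $\Lambda\subseteq L$ is a coset of $\Gamma_\sigma$. For a move $u$ of rate $p$ on $Y_\sigma$ and any $z'\in\mathbf Z^n$, put

$$\varphi(z')=\Pr(z'+su\in Q\cap\Lambda),\qquad \psi(z')=\Pr(z'+su\in\Lambda).$$

The tuple is a *state* if $\varphi(z)>0$. Its *value* is

$$\Phi=\varphi(z)\,\psi(z)^{\kappa-1}\,(p/p_0)^{3\ell}\,1.2^{-|\sigma|}.$$

Apart from the choice of $p$ there are finitely many states, and $\Phi$ is continuous in $p$. So if states exist, the maximum value $\Phi^*$ is attained.

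We have $K^\kappa\le1.01$. Hence, for nonnegative numbers $\omega_i,\psi_i$ with $\sum\omega_i\le K$, Hölder's inequality gives

$$\sum\omega_i\psi_i^{1-\kappa}\le1.01\Big(\sum\omega_i\psi_i\Big)^{1-\kappa}. \tag{8}$$

**Lemma 6.** *There is a typical $s$ for which $\Phi^*\ge2^{-2\ell}$.*

**Proof.** Let $x$ be uniform in $\mathbf E^n$, put $s_j=1-2x_j$, and let $u$ have rate $p_0$ on $Y=Y_\emptyset$. If $x'\in\mathbf E^n$ agrees with $x$ outside $Y$, then

$$\Pr_u(x+su=x')=e^{-p_0|Y|}p_0^{\|x-x'\|_*}.$$

Therefore

$$\mathbb E_x\Pr_u(x+su\in Q\cap L)=\delta\big(e^{-p_0}(1+p_0)\big)^{|Y|}\ge0.9\,\delta .$$

By Lemma 4 and (7), some $x$ with typical $s$ has $\Pr(x+su\in Q\cap L)\ge\delta/2$. In particular $\eta\ge\delta/2$, so $\eta^{-\kappa}\le2$.

Split this event according to the cosets of $\Gamma_\emptyset$. Lemma 2(a) and (8) give $\delta/2\le1.01\,\Phi^*\eta^{1-\kappa}$. Thus $\Phi^*\ge\delta/(5\eta)\ge2^{-2\ell}$. $\square$

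From now on, fix this $s$ and a state $(\sigma,p,z,\Lambda)$ of value $\Phi^*$. Since $\varphi\psi^{\kappa-1}\le\varphi^\kappa\le1$, Lemma 6 implies

$$|\sigma|<8\ell,\qquad p>p_0/2,\qquad \varphi(z)\ge2^{-2\ell^6}. \tag{9}$$

The point $z$ need not belong to $\Lambda$. The small exponent $\kappa$ forces it to be close to $\Lambda$.

**Lemma 7.** *$\Lambda=z+g+\Gamma$ for some $g\in\mathbf Z^Y$ with $\|g\|_*\le28\ell^{17}$.*

**Proof.** Let $\nu$ and $\lambda$ be the expectations of $u$ conditioned on $z+su\in Q\cap\Lambda$ and on $z+su\in\Lambda$ respectively. Define $\mu\in\mathbf R^Y$ by $\mu_j=\kappa p+(1-\kappa)\lambda_j$. By (5), for $j\in Y$,

$$\nu_j=p\,\frac{\varphi(z+s_je_j)}{\varphi(z)},\qquad \lambda_j=p\,\frac{\psi(z+s_je_j)}{\psi(z)} .$$

If $\nu_j>0$, then $(\sigma,p,z+s_je_j,\Lambda)$ is a state by (6). Maximality gives

$$\nu_j/p\le(\lambda_j/p)^{1-\kappa}\le\kappa+(1-\kappa)\lambda_j/p .$$

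Hence $\nu_j\le\mu_j$ for all $j\in Y$.

Since $p>p_0/2$, maximality also gives $p\,\frac{d}{dp}\ln\Phi\ge0$. By (5) this says that $\sum_j(\nu_j-\mu_j)+3\ell\ge0$. Therefore $\|\nu-\mu\|_*\le3\ell$.

Write $\Lambda=z+\tau+\Gamma$ with $\tau\in\mathbf Z^Y$. Both $s\nu$ and $s\lambda$ lie in the affine space $\tau+\mathbf R\Gamma$. So does their affine combination

$$y=\frac{s\nu-(1-\kappa)s\lambda}{\kappa}=p\,(sY)+\frac{s(\nu-\mu)}{\kappa}.$$

By (T2) and Lemma 1(c), $\|\pi y\|_*\le3\ell^4+3\ell^4\cdot3\ell^6$. It remains to apply Lemma 2(b). $\square$

We keep the notation $g$ for this vector. The next lemma is the main supplementary statement.

**Lemma 8.** *Every abundant family $\mathcal J$ has a member $J$ such that $z'=z+sJ$ belongs to $\mathbf E^n$ and has the following property. If $v\in V$ and there is a short $g'$ with*

$$z'+g'\in\Lambda,\qquad \hat vg'\ge0, \tag{10}$$

*then $vz'\le b_v$.*

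**Proof.** By (9) and Lemma 5, choose $J\in\mathcal J$ with $\varphi(z')\ge0.99\varphi(z)$. Then $z'\in\mathbf E^n$ by (6). Suppose that (10) holds but $vz'>b_v$.

*Step 1: moving into the coset.* By (T3) and (10), the sets $J'$ with $sJ'\in g'+\Gamma$ and $v(sJ')\ge\Delta_v$ form an abundant family. Lemma 5 and (6) give a point $z''=z'+sJ'$ such that

$$z''\in\Lambda\cap\mathbf E^n,\qquad vz''>b_v+\Delta_v,\qquad \varphi(z'')\ge0.98\,\varphi(z). \tag{11}$$

By (3), it follows that

$$\tilde v(x-z'')<0\qquad\text{for every } x\in Q. \tag{12}$$

*Step 2: comparing the probabilities of the coset.* Let $F(u)$ be the indicator of $su\in\Gamma$. Then $\mathbb EF(u)=\psi(z'')\ge\varphi(z'')\ge2^{-3\ell^6}$. By (T3), the sets $J''$ with $sJ''\in-g+\Gamma$ form an abundant family. Each of them has $\mathbb EF(u+J'')=\psi(z)$. Lemma 5 gives $\psi(z)\ge0.99\,\psi(z'')$. With (T1) we obtain

$$\Pr(su\in\Gamma,\ \tilde v(su)<0)\le0.61\,\psi(z). \tag{13}$$

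*Step 3: passing to a finer lattice.* By (9), the sequence $\sigma v$ is admissible. Write $u=u^0+u^1$, where $u^0$ is supported on $Y\setminus Y_{\sigma v}$ and $u^1$ on $Y_{\sigma v}$.

Let $i$ run over the pairs consisting of a value of $u^0$ and a coset $\Lambda'\subseteq\Lambda$ of $\Gamma_{\sigma v}$ such that $(\sigma v,p,z''+su^0,\Lambda')$ is a state. Let $\omega_i$ be the probability of this value of $u^0$. Let $\varphi_i,\psi_i$ be the two probabilities attached to this state. By (6) and Lemma 2(a),

$$\varphi(z'')=\sum\omega_i\varphi_i,\qquad \sum\omega_i\le K .$$

Each of these cosets $\Lambda'$ meets $Q$, and $\tilde v$ is constant on it. By (12), $\tilde v(x-z'')<0$ throughout $\Lambda'$. Hence (13) gives $\sum\omega_i\psi_i\le0.61\,\psi(z)$.

By maximality, $\varphi_i\le1.2\,\varphi(z)\psi(z)^{\kappa-1}\psi_i^{1-\kappa}$. Applying (8), we get

$$\varphi(z'')\le1.2\cdot1.01\cdot0.61^{1-\kappa}\,\varphi(z)<0.8\,\varphi(z).$$

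This contradicts (11). $\square$

## 2 Stability radii of formulations of a knapsack set

Let $n=\ell^{150}$ and $d=\ell^4$. Let each of the numbers $1,2,4,\dots,2^{d-1}$ occur exactly $n/d$ times among $w_1,\dots,w_n$. Put

$$t=\tfrac12\sum_jw_j,\qquad X_\ell=\{x\in\mathbf E^n:wx\le t\},\qquad X_\ell^{=}=\{x\in\mathbf E^n:wx=t\}.$$

**Theorem 1.** *Let $Q\subseteq X_\ell$ be the set of 0-1 solutions of at most $2^\ell$ inequalities $vx\le b_v$, where the rows $v$ are integer and $\|v\|\le2^\ell$. Then $|Q\cap X_\ell^=|<2^{-\ell}|X_\ell^=|$.*

**Proof.** Suppose the contrary. We first verify (7).

Split the coordinates into two halves with the same weight vector $w'$. For $x=(x',x'')$, the equation $wx=t$ says that $w'x'=w'(\mathbf 1-x'')$. For uniform $x$, the two sides are independent, identically distributed, and take at most $n2^d$ values. Hence $|X_\ell^=|\ge2^{n-d}/n$ and $\delta\ge2^{-\ell-d}/n$.

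By Lemma 1(a), each $Y_\sigma$ contains at least $n/(2d)$ coordinates of each weight. Write $w(su)=\sum_a2^ak_a$, where $k_a$ is the sum of $s_ju_j$ over the coordinates of weight $2^a$. The $k_a$ are independent. Each has a prescribed parity with probability at most $(1+e^{-p_0n/d})/2$. The value of $w(su)$, together with $k_0,\dots,k_{a-1}$, determines the parity of $k_a$. So we may take $\eta=2^{1-d}$, and (7) holds.

Consider the maximal state of Sub-section 1.3. Every row $\tilde v$ appended in $U_\sigma$ takes at most $2^{2\ell}$ values on $\mathbf E^n$. Indeed, the number $\Delta_v$ used in its definition is an integer. If it is zero, the values are integers of modulus at most $n2^\ell$. Otherwise they are multiples of $\Delta_v/n$ of modulus at most $n2^\ell+\Delta_v/2$.

For each $a<d$ choose $j(a)\in Y$ of weight $2^a$. For $S\subseteq\{0,\dots,d-2\ell-1\}$ and $0\le i\le2\ell$, put

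$$f_i(S)=\sum_{a\in S}e_{j(a+i)}.$$

There are $2^{d-2\ell}$ sets $S$. There are at most $2^{2\ell\cdot8\ell(2\ell+1)}$ possible lists of values of the appended rows on $f_0(S),\dots,f_{2\ell}(S)$. Hence two different sets $S,S'$ have the same list.

Put $f_i=f_i(S)-f_i(S')$, ordering $S,S'$ so that $wf_0>0$. The appended rows vanish on all $f_i$, and $wf_i=2^iwf_0$. Therefore the vectors $\gamma_i=2f_i-f_{i+1}$ are among the generators (2) of $\Gamma$.

By (T3), the sets $J$ with $sJ\in g+f_0+\Gamma$ form an abundant family. Let $z'\in\Lambda+f_0$ be the 0-1 point given by Lemma 8. We show that (10) can be met for every $v\in V$.

If $\hat vf_0\le0$, take $g'=-f_0$. Otherwise $\hat vf_0\ge1$, since $\hat v$ is integer. We have $|\hat vf_{2\ell}|\le dn2^\ell<2^{2\ell-1}$ and

$$\hat vf_0=\sum_{i=0}^{2\ell-1}2^{-i-1}\,\hat v\gamma_i+2^{-2\ell}\,\hat vf_{2\ell}.$$

So $\hat v\gamma_i\ge\hat vf_0/2$ for some $i$, and $g'=-f_0+2\gamma_i$ satisfies (10).

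Thus $z'\in Q$. But $wz'=t+wf_0>t$, which contradicts $Q\subseteq X_\ell$. $\square$

Let $C^0$ be the matrix with the two rows $(1,\dots,1)$ and $(-1,\dots,-1)$.

**Theorem 2.** *Consider any normalized disjunctive formulation of $X_\ell$ of size at most $2^\ell$.*

*(a) The stability radius of problem (1) with $C=C^0$ is at most $2^{-\ell}$.*

*(b) There is a single objective $c\in\{\pm\frac12,\pm1\}^n$, depending on the formulation, with a unique optimal solution $x^0$ whose stability radius is at most $2^{-\ell}$. At the same time, $x^0$ stays optimal under all perturbations of $c$ alone of level at most $1/4$.*

**Proof.** Round all entries of the matrices $A^i$ down to multiples of $2^{-\ell}$. This perturbation has level less than $2^{-\ell}$ and removes no feasible point.

Suppose that it adds no feasible point either. After multiplication by $2^\ell$, we obtain at most $2^\ell$ systems as in Theorem 1 that together cover $X_\ell^=$. This is impossible. So some $x'\notin X_\ell$ becomes feasible.

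For the objectives $C^0$ every feasible point is Pareto optimal. Hence $x'$ is a new Pareto optimum, which proves (a).

For (b), let $x^0$ be a point of $X_\ell$ nearest to $x'$ in the Hamming distance. Let $D_0$ be the set of coordinates in which they differ. Put $|c_j|=1/2$ on $D_0$ and $|c_j|=1$ elsewhere, with $c_j>0$ exactly when $x'_j=1$.

If $x\in X_\ell$ differs from $x'$ on the set $D$, then $|D\setminus D_0|\ge|D_0\setminus D|$. Therefore

$$c(x^0-x)=|D\setminus D_0|-\tfrac12|D_0\setminus D|\ge\tfrac14\|x^0-x\|_* .$$

This gives uniqueness and the assertion about perturbations of $c$. Since $cx'>cx^0$, the rounding above destroys the optimality of $x^0$. $\square$

**Corollary 1.** *(a) Let $X_\ell=\{x\in\mathbf E^n: Ax+Gy\le b\text{ for some }y\in\mathbf E^r\}$, where the system has $m$ rows, $\|A\|\le1$ and $2^rm\le2^\ell$. Then some perturbation of $A$ of level less than $2^{-\ell}$ enlarges this set.*

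*(b) A decision tree that recognizes $X_\ell$ by linear inequality tests with integer coefficients of modulus at most $2^\ell$ has more than $2^\ell$ leaves.*

**Proof.** For (a), round $A$ down as above and take one system for each value of $y$. For (b), take one system for each accepting leaf; by integrality, strict inequalities can be made non-strict. In both cases apply Theorem 1. $\square$

Part (b) covers decision lists as well. Whether large coefficients add power to linear decision lists was asked in [3]; see also [4].

**Example 1.** Some restriction on auxiliary variables is necessary. Let $t_a$ be the binary digits of $t$, and let $k_a(x)$ be the sum of the variables of weight $2^a$. Put $r_0=0$ and $r_d=\lfloor t/2^d\rfloor$. Encode integers $r_1,\dots,r_{d-1}$ by $\lceil\log_2(n+1)\rceil$ bits each, and impose

$$k_a(x)+r_a-2r_{a+1}\le t_a+\tfrac12,\qquad a=0,\dots,d-1 .$$

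By integrality the term $\frac12$ may be dropped, and summation with weights $2^a$ then gives $wx\le t$. Conversely, if $wx\le t$, the values $r_a=\lceil2^{-a}\sum_{i<a}2^i(k_i(x)-t_i)\rceil$ for $0<a<d$ satisfy the system.

After division by $2n$ the system is normalized, and every slack has modulus at least $1/(4n)$. So no perturbation of level less than $1/(8n^2)$ changes its solution set. Thus $O(\ell^4\log\ell)$ auxiliary bits give a short stable formulation, whereas by Corollary 1(a) $\ell/2$ bits do not.

## 3 Systems with arbitrary coefficients

In this section the coefficients are arbitrary real numbers, and no stability is assumed. A *cube with blocks $I_1,\dots,I_k$*, where the blocks are disjoint and nonempty, is the set of $2^k$ points obtained from one 0-1 point by inverting any collection of blocks.

**Theorem 3.** *Let $n\ge\ell^{150}$, and let $Q\subseteq\mathbf E^n$ be the set of 0-1 solutions of at most $2^\ell$ real linear inequalities. If $|Q|\ge2^{n-\ell}$, then $Q$ contains a cube with $\ell^{10}$ blocks, each of size at most $3\ell^9$.*

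**Proof.** Fix the surplus variables so that the density does not decrease. We may then assume $n=\ell^{150}$. Apply Section 1 with $w=0$, $t=0$ and $\eta=1$. Condition (7) holds.

Let $\mathcal J$ be the family of all $J\subseteq Y$ with $z+sJ\in\Lambda\setminus Q$. If it were abundant, Lemma 8 with $g'=0$ would give $J\in\mathcal J$ with $z+sJ\in Q$. So it is not abundant.

By (T3), there is therefore a set $R$ that includes no member of $\mathcal J$ and such that $sR$ contains vectors satisfying (4), with $g$ from Lemma 7. Every point $z+y^0+\sum_{i\in S}y^i$, where $S\subseteq\{1,\dots,\ell^{10}\}$, lies in $\Lambda$ and has the form $z+sJ$ with $J\subseteq R$. Hence all these points lie in $Q$. They form the required cube. $\square$

**Theorem 4.** *Let $N\ge\ell^{300}$ and $\epsilon\in\{0,1\}$. Every disjunctive formulation, with arbitrary real coefficients, of the set*

$$\Big\{(x,y)\in\mathbf E^{2N}:\ \sum_{j=1}^Nx_jy_j\equiv\epsilon\pmod 2\Big\}$$

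*has size greater than $2^{\ell-2}$.*

**Proof.** Let $n=\ell^{150}$ and $k=\ell^{10}$. For a graph $G$ on $N_n$, put $f(x)=\sum_{\{i,j\}\in G}x_ix_j \bmod 2$.

If $f$ is constant on a cube, its second differences along the blocks vanish. This means that any two blocks are joined by an even number of edges. For $k$ fixed blocks and a uniformly random graph, this has probability $2^{-k(k-1)/2}$. There are at most $(n+1)^{3\ell^9k}=2^{o(k^2)}$ choices of $k$ blocks of size at most $3\ell^9$. Hence we may fix $G$ so that $f$ is constant on no cube of the kind given by Theorem 3.

The graph $G$ has an edge. When its two end variables vary and the others are fixed, $f$ takes both values. So $|f^{-1}(\epsilon)|\ge2^{n-2}$.

Take a formulation of size at most $2^{\ell-2}$. Assign to each edge of $G$ its own pair of variables, substitute the two end variables of the edge for this pair, and set the unused pairs to zero. The result is a formulation of $f^{-1}(\epsilon)$ of the same size. One of its systems has at least $2^{n-\ell}$ solutions, and Theorem 3 gives a cube on which $f$ is constant. This is a contradiction. $\square$

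An OR–AND–threshold circuit with $S$ gates yields a formulation of size at most $S^2$. Hence such circuits for the inner product need $2^{\Omega(N^{1/300})}$ gates, whatever their weights. Since both values of $\epsilon$ are covered, the same holds for AND–OR–threshold circuits.

## 4 Discussion

The formulae of [7] give the stability radius of a fixed formulation. Theorem 2 shows that a small radius can be forced by the feasible set itself. For one linear constraint, no short case distinction in the original variables removes the sensitivity to rounding. Example 1 shows that enough additional binary variables do remove it.

We have not tried to optimize the exponents $1/150$ and $1/300$. The results do not cover continuous auxiliary variables. Nor do they cover reformulations that change both the objectives and the feasible set and preserve only the Pareto set. It would be interesting to know whether the latter can always be made short and stable.

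## Appendix. Proofs of some supplementary statements

**Proof of Lemma 1.** Entropies are measured in bits. For a small sample $\xi$ on $Y$, let $R$ be its support and $S$ the set of its negative coordinates. Given $R$, the set $S$ is a uniform subset of $R$. The vectors contained in $\xi$ are exactly the differences $S'-S$ of indicator vectors with $S'\subseteq R$. Put

$$h(U,Y)=H(US\mid R).$$

*Pruning.* For $j\in Y$, take a small sample on $Y\setminus\{j\}$ and an independent uniform bit $\epsilon$. Put

$$\iota_j=H(US+\epsilon Ue_j\mid R)-H(US\mid R)=I(\epsilon;\,US+\epsilon Ue_j\mid R).$$

Conditioning on whether $j$ is sampled gives $h(U,Y)=h(U,Y\setminus\{j\})+q_0\iota_j$.

To *prune* $Y$ means to delete coordinates with $\iota_j>1/8$ one at a time, recomputing the numbers $\iota_j$, until no such coordinate is left. Pruning does not increase the quantity

$$h(U,Y)+q_0|N_n\setminus Y|/8 . \tag{14}$$

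Obtain $Y_\emptyset$ by pruning $N_n$ for $U_\emptyset=w$. Obtain $Y_{\sigma v}$ by pruning $Y_\sigma$ for $U_{\sigma v}$.

*Proof of (a).* Initially (14) is at most $d+\log_2n$. We estimate the increase $H(\tilde vS\mid U_\sigma S,R)$ caused by appending $\tilde v$.

Call a sample on $Y_\sigma$ *good* if $|R|\le3\ell^9$ and $D\le\Delta_v$. Let $S'$ be the first subset of $R$, in a fixed order, with $U_\sigma S'=U_\sigma S$. For a good sample, $S'-S\in\Gamma_\sigma$, so $|\tilde v(S'-S)|\le3\Delta_v/2$ by (3). Given $R$ and $U_\sigma S$, this leaves at most $3n+1$ values for $\tilde vS$.

For other samples there are at most $2^{|R|}$ values. We have $\Pr(D>\Delta_v)<\ell^{-9}$, and $\Pr(|R|>3\ell^9)\le e^{-\Omega(\ell^9)}$ by the Chernoff bound. Allowing one bit to say whether the sample is good, the increase is at most

$$1+\log_2(3n+1)+3\ell^9\cdot\ell^{-9}+ne^{-\Omega(\ell^9)}\le2\log_2n .$$

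So (14) never exceeds $d+(16\ell+1)\log_2n\le2\ell^4$. This proves (a), and also $h(U_\sigma,Y_\sigma)\le2\ell^4$.

*Proof of (b).* Fix $\sigma$ and omit it from the notation. With probability $1-o(1)$ we have $\ell^9/2\le|R|\le2\ell^9$.

Take a sample on $Y\setminus\{j\}$. Let $\theta$ be the probability that $US+Ue_j$ differs from $US'$ for every $S'\subseteq R$. If this happens and $\epsilon=1$, then $\epsilon$ is determined by $R$ and $US+\epsilon Ue_j$. So $\theta/2\le\iota_j\le1/8$. Thus with probability at least $3/4$ the sample contains a vector $y$ with $Uy=Ue_j$. If also $|R|\le2\ell^9$, then $y-e_j$ is a generator of $\Gamma$. This gives the first assertion.

If a sample on $Y$ contains no nonzero $y$ with $Uy=0$, then its value $US$ has conditional probability $2^{-|R|}$ given $R$. Since $h(U,Y)\le2\ell^4$, this occurs together with $|R|\ge\ell^9/2$ with probability at most $4\ell^{-5}$. This gives the second assertion.

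*Proof of (c).* Let $B\subseteq Y$ be a maximal set such that the vectors $UI$, $I\subseteq B$, are all different. Take a small sample on $Y$ and independent uniform bits $\epsilon_j$, $j\in B$. Add the terms $\epsilon_jUe_j$ to $US$ one at a time.

Given $R$, each addition raises the entropy by the mutual information between $\epsilon_j$ and the new sum. That sum is obtained from the one defining $\iota_j$ by adding conditionally independent terms. By the data processing inequality, the increase is at most $\iota_j\le1/8$. Hence

$$|B|=H\Big(\sum_{j\in B}\epsilon_jUe_j\Big)\le H\Big(US+\sum_{j\in B}\epsilon_jUe_j\ \Big|\ R\Big)\le2\ell^4+|B|/8,$$

and $|B|\le3\ell^4$.

For $j\in B$ put $\pi e_j=e_j$. For $j\in Y\setminus B$, maximality gives $I,I'\subseteq B$ with $Ue_j=U(I-I')$, and we put $\pi e_j=I-I'$. Then $e_j-\pi e_j$ is a generator of $\Gamma$. $\square$

**Proof of Lemma 4.** Let $s$ be uniform. We use the bounded differences inequality [15]: if changing one sign changes $f(s)$ by at most $c$, then

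$$\Pr(|f-\mathbb Ef|>\alpha)\le2\exp\big(-2\alpha^2/(nc^2)\big).$$

*(T1).* Fix $\sigma$, $v$ and $p$. Let $\Theta$ be the compact group of those $\theta\in(\mathbf R/2\pi\mathbf Z)^Y$ for which $e^{i\theta y}=1$ for all $y\in\Gamma$, with its Haar probability measure. On $\mathbf Z^Y$, the indicator of $\Gamma$ equals $\int_\Theta e^{i\theta y}\,d\theta$. Hence, for every $s$ and every $\tau\in\mathbf Z^Y$,

$$\Pr_u(su\in\tau+\Gamma)\le I(p):=\int_\Theta\prod_{j\in Y}e^{-p(1-\cos\theta_j)}\,d\theta . \tag{15}$$

Put $f_1(s)=\Pr_u(su\in\Gamma)$ and $f_2(s)=\Pr_u(su\in\Gamma,\ \tilde v(su)<0)$. Then

$$\mathbb Ef_1=\int_\Theta\prod_{j\in Y}e^{-p(1-\cos\theta_j)}\cos(p\sin\theta_j)\,d\theta\ge(1-np^2/2)I(p)\ge0.99\,I(p).$$

The symmetry $s\mapsto-s$ gives $\mathbb Ef_2\le I(p)/2$.

Changing $s_j$ affects only outcomes with $u_j\ge1$. By (5) and (15),

$$\Pr(u_j\ge1,\ su\in\Gamma)\le p\Pr(su+s_je_j\in\Gamma)\le pI(p).$$

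So $f_1$ and $f_2$ change by at most $pI(p)$. Except with probability $\exp(-\Omega(\ell^{24}))$, we therefore have $f_1\ge0.98I(p)$ and $f_2\le0.51I(p)$.

Require these two bounds on the grid in $[p_0/2,p_0]$ that starts at $p_0/2$ and has step $0.01/n$. By (5) and (15), $|df_i/dp|\le nI(p)$, and $I$ is nonincreasing. Comparing any $p$ with the nearest grid point below it gives $f_2/f_1\le0.52/0.97<0.6$.

*(T2).* Each coordinate of $\pi(sY)$ has mean zero and changes by at most 2 when one sign changes. So it exceeds $1/p_0$ in modulus with probability at most $\exp(-\Omega(\ell^{24}))$.

*(T3).* When both $s$ and $R$ are random, $sR$ is a large sample. By Lemma 3, the probability in (T3) has mean at least $0.9$ over $s$. It changes by at most $q\le p_0$ when one sign changes. So it is below $0.8$ with probability at most $\exp(-\Omega(\ell^{24}))$.

None of the objects of Sub-section 1.1 depends on $s$. There are $2^{O(\ell^2)}$ pairs $(\sigma,v)$, at most $(2n+1)^{30\ell^{17}}$ short vectors, and polynomially many grid points and coordinates. The total number of conditions is at most $\exp(\ell^{18})$, and the union bound completes the proof. $\square$

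**Proof of Lemma 5.** We use Janson's inequality [10] in the following form. Let $S$ be a random set with independently chosen elements. Let $Z=\sum_Jc_J\mathbf 1[J\subseteq S]$, where the sets $J$ are nonempty and $c_J\ge0$. Then for $\alpha>0$,

$$\Pr(Z\le\mathbb EZ-\alpha)\le e^{-\alpha^2/(2\Xi)},\qquad \Xi=\sum_{J\cap J'\ne\emptyset}c_Jc_{J'}\Pr(J\cup J'\subseteq S).$$

The sum is over ordered pairs, including $J=J'$. This weighted form follows from the unweighted one by repeating sets, scaling and passing to a limit.

If $\emptyset\in\mathcal J$, there is nothing to prove. Otherwise put $N=2\ell^{28}$. With probability at least $1/3$, a $q$-random set has at most $N$ elements and includes a member of $\mathcal J$. Condition on this event and select such a member by a fixed rule. This defines a probability distribution $(\omega_J)$ on members of size at most $N$, with

$$\sum_{J\supseteq I}\omega_J\le3q^{|I|}\qquad\text{for all } I\subseteq Y .$$

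Let $S$ be the support of $u$. It contains each element of $Y$ with probability $\bar p=1-e^{-p}$. Put $c_J=\omega_J\bar p^{-|J|}$. Then $\mathbb EZ=1$ and

$$\Xi=\sum_{J\cap J'\ne\emptyset}\omega_J\omega_{J'}\,\bar p^{-|J\cap J'|}\le3\big((1+q/\bar p)^N-1\big)=O(\ell^{-7}).$$

Hence $\Pr(Z\le0.999)\le\exp(-\Omega(\ell^7))=o(\mathbb EF)$.

Repeated use of (5) gives

$$\mathbb EF(u+J)=p^{-|J|}\,\mathbb E\Big[F(u)\prod_{j\in J}u_j\Big]\ge p^{-|J|}\,\mathbb E\big[F(u)\mathbf 1[J\subseteq S]\big].$$

Since $(\bar p/p)^N\ge1-Np=1-o(1)$, we conclude that

$$\sum_J\omega_J\,\mathbb EF(u+J)\ge(1-o(1))\,\mathbb E[FZ]\ge(1-o(1))\cdot0.999\,\big(\mathbb EF-\Pr(Z\le0.999)\big)\ge0.99\,\mathbb EF .$$

Some $J\in\mathcal J$ attains at least this average. $\square$
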